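# On the Characterization of the Nucleolus of Multiple Objective Linear Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Christensen, Lind and Tind associated games with non-transferable utility to multiple objective linear programs, the feasible sets and the payoff sets being non-empty polytopes. They proved that on this class the nucleolus is a singleton, and that it is the only non-empty valued solution concept which lies in the least core and has the reduced game property.

We give a short, self-contained proof of their theorem. It needs neither an algorithm for the nucleolus nor induction on the number of players. The main step compares two payoffs with their midpoint on the coalition where they differ.

**Key Words:** Nucleolus, Least Core, Reduced Game Property, Multiple Objective Linear Programs.

## 1 Introduction

The nucleolus was introduced by Schmeidler (1969), and Kalai (1975) carried it over to games with non-transferable utility (NTU). Maschler, Potters and Tijs (1992) axiomatized a general nucleolus by means of reduced games. Building on this work, Christensen, Lind and Tind (1996) treated the objectives of a multiple objective linear program (MOLP) as players. Their main result, Theorem 7 of their article, characterizes the nucleolus of the resulting games by inclusion in the least core and the reduced game property.

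Their proof passes through an algorithm. They construct a nested sequence of linear programs, and for its properties they refer to a modification of a lemma of Maschler, Peleg and Shapley (1979). They show that the sequence ends at the nucleolus, deduce that the nucleolus lexicographically minimizes the ordered individual excesses, and from this obtain the reduced game property. An induction then removes, one at a time, a player whose payoff is constant on the least core.

The aim of this article is to prove the theorem without these steps. We call a payoff *stable* if it belongs to the least core of each of its reduced games. The two axioms force a solution to select stable payoffs only. Two distinct payoffs cannot both be stable, because their midpoint improves on one of them. Every payoff in the nucleolus is stable, by a single comparison of excess vectors. The theorem follows.

The ingredients have precedents. Passing to all reduced games is the construction of the largest consistent subsolution, see Thomson (1994). In the present games, stability amounts to optimality of the individual excesses in the *discrimin* order, which compares two vectors by their worst entries among the coordinates where they differ, see Dubois, Fargier and Prade (1996). The leximin order is known to refine this order, and Lemma 2 adapts that fact to coalitional excesses. Dubois and Fortemps (1999) obtained uniqueness of discrimin and leximin optima for convex problems, so the content of Lemma 1 is not new either. Related results are in Behringer (1977) and Radunović and Le Boudec (2007), and Ehrgott (1999) gave a kindred axiomatization of lexicographic max-ordering. Existence by successive minimization and uniqueness by averaging both go back to Schmeidler (1969). The contribution here is the short route to the characterization, in which the averaging argument concerns one maximum rather than an ordered vector. None of the cited results is used in the proofs.

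Sections 2 and 3 contain the definitions. Section 4 proves two lemmas on stable payoffs, section 5 derives the characterization, and section 6 comments on the assumptions.

## 2 Concepts from Cooperative Game Theory

The players form a non-empty finite set $N$, whose non-empty subsets are called coalitions. We write $x_S$ for the restriction of $x\in\mathbb R^N$ to $S$, and $e_S$ for the vector of ones in $\mathbb R^S$.

A *game* $G=((N,V),X)$ specifies a characteristic set $V_S\subseteq\mathbb R^S$ for each coalition $S$, together with a payoff set $X\subseteq V_N$. The particular sets we need are given in section 3. The *excess* of $S$ at $x$ is

$$h_S(x)=\max\{t\in\mathbb R\mid x_S+te_S\in V_S\}.$$

It depends on $x$ only through $x_S$. We abbreviate $h_{\{i\}}$ to $h_i$.

Let $\theta(x)=(\theta_1(x),\dots,\theta_m(x))$ list the excesses of all $m=2^{|N|}-1$ coalitions in non-increasing order. The *least core* $Lcore(G)$ is the set of minimizers of $\theta_1$ on $X$. The *nucleolus* $Nu(G)$ is the set of minimizers of $\theta$ on $X$ in the lexicographic order $\le_L$. Thus $Nu(G)\subseteq Lcore(G)$.

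Given $x\in X$ and a coalition $S$, the *reduced game* $G^{S,x}$ has player set $S$, the same characteristic sets $V_T$ for $T\subseteq S$, and the payoff set

$$\{y_S\mid y\in X,\ y_{N\setminus S}=x_{N\setminus S}\}.$$

In particular $G^{N,x}=G$. Fixing coordinates in two stages is the same as fixing them at once, so

$$(G^{S,x})^{T,x_S}=G^{T,x}\qquad\text{for all coalitions } T\subseteq S. \tag{1}$$

Consider a class of games that is closed under reduction. A *solution concept* $\sigma$ assigns to each game of the class a non-empty subset of its payoff set. The two axioms, required for every game $G$ of the class, are the following.

- *Inclusion in the least core:* $\sigma(G)\subseteq Lcore(G)$.
- *The reduced game property:* if $x\in\sigma(G)$, then $x_S\in\sigma(G^{S,x})$ for every coalition $S$.

## 3 The Games of Multiple Objective Linear Programs

Let the linear objectives $a\mapsto c^ia$, $i\in N$, be maximized over a non-empty polytope $\mathcal A=\{a\in\mathbb R^l\mid Aa\le b,\ a\ge0\}$. As in Christensen et al. (1996), put

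$$V_S=\{v\in\mathbb R^S\mid \text{some } a\in\mathcal A \text{ has } v_i\le c^ia \text{ for all } i\in S\},$$

and let $X$ be any non-empty polytope contained in $V_N$. The class of all games arising in this way is denoted by $\mathcal G^{MOLP}$.

This class is closed under reduction. Indeed, the characteristic sets of $G^{S,x}$ come from the program that retains the objectives in $S$. Its payoff set is the projection of a non-empty slice of $X$, hence a non-empty polytope, and it lies in $V_S$ because $V_N$ projects into $V_S$.

The definition of the excess now reads

$$h_S(x)=\max_{a\in\mathcal A}\ \min_{i\in S}\ (c^ia-x_i).$$

Hence $|h_S(x)-h_S(y)|\le\max_i|x_i-y_i|$, and the excesses are continuous. With $z_i^*=\max_{a\in\mathcal A}c^ia$, the same formula gives

$$h_T(x)\le h_i(x)=z_i^*-x_i\qquad\text{whenever } i\in T. \tag{2}$$

The largest excess among the coalitions contained in $S$ is therefore

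$$d_S(x)=\max_{i\in S}\,(z_i^*-x_i).$$

## 4 Stable Payoffs of Games in $\mathcal G^{MOLP}$

Let $G=((N,V),X)\in\mathcal G^{MOLP}$. We call $x\in X$ *stable* if $x_S\in Lcore(G^{S,x})$ for every coalition $S$. The largest excess in $G^{S,x}$ is given by $d_S$. So $x$ fails to be stable exactly when there are a coalition $S$ and a payoff $y\in X$ with

$$y_{N\setminus S}=x_{N\setminus S}\qquad\text{and}\qquad d_S(y)<d_S(x). \tag{3}$$

**Lemma 1:** *A game in $\mathcal G^{MOLP}$ has at most one stable payoff.*

*Proof:* Let $x,x'\in X$ be distinct, and put $S=\{i\in N\mid x_i\ne x_i'\}$. The midpoint $y=(x+x')/2$ lies in $X$ and agrees with both payoffs outside $S$. Choose $j\in S$ with $d_S(y)=z_j^*-y_j$. Since $x_j\neq x_j'$, one of these two numbers is smaller than $y_j$, say $x_j$. Then

$$d_S(y)=z_j^*-y_j<z_j^*-x_j\le d_S(x).$$

Thus (3) holds, and $x$ is not stable. □

**Lemma 2:** *The nucleolus of a game in $\mathcal G^{MOLP}$ is non-empty, and all its elements are stable.*

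*Proof:* The excesses are continuous, and hence so is $\theta$. Minimize $\theta_1$ over the compact set $X$, then $\theta_2$ over the set of minimizers, and so on. Each step leaves a non-empty compact set, and the last one is the nucleolus.

Suppose $x\in X$ is not stable. Take $S$ and $y$ as in (3), and put $\alpha=d_S(x)$. By (2), every coalition $T$ that meets $S$ has $h_T(y)\le d_S(y)<\alpha$.

Let $k\ge0$ be the number of coalitions whose excess at $y$ is at least $\alpha$. These coalitions are disjoint from $S$, so they have the same excesses at $x$ as at $y$. One further coalition, a singleton in $S$, has excess $\alpha$ at $x$. Consequently $k<m$, and

$$\theta_r(y)\le\theta_r(x)\ \text{ for } 1\le r\le k,\qquad \theta_{k+1}(y)<\alpha\le\theta_{k+1}(x).$$

Hence $\theta(y)<_L\theta(x)$, and $x$ is not in the nucleolus. □

## 5 The Characterization of the Nucleolus on $\mathcal G^{MOLP}$

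The second assertion below is Theorem 7 of Christensen et al. (1996).

**Theorem 3:** *The nucleolus of each game in $\mathcal G^{MOLP}$ consists of one point, which is the unique stable payoff. A solution concept $\sigma$ on $\mathcal G^{MOLP}$ equals $Nu$ if and only if it satisfies inclusion in the least core and the reduced game property.*

*Proof:* The first assertion follows from Lemmas 1 and 2.

Suppose $\sigma$ satisfies the two axioms, and let $x\in\sigma(G)$. For every coalition $S$,

$$x_S\in\sigma(G^{S,x})\subseteq Lcore(G^{S,x}).$$

So $x$ is the stable payoff of $G$. As $\sigma(G)$ is non-empty, $\sigma(G)=Nu(G)$.

Conversely, the nucleolus lies in the least core by definition. Let $x\in Nu(G)$ and let $S$ be a coalition. Then $x$ is stable in $G$, so by (1) the payoff $x_S$ is stable in $G^{S,x}$. The first assertion, applied to $G^{S,x}$, gives $x_S\in Nu(G^{S,x})$. □

## 6 Concluding Remarks

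The saving comes from the choice of reduced game. Removing one player at a time requires a player whose payoff is constant on the least core, and then an induction. Reducing directly to the coalition on which two payoffs differ requires neither, since every remaining coordinate of the midpoint lies strictly between those of the two payoffs. Single-valuedness, the reduced game property and the characterization then come out together. The algorithm of Christensen et al. (1996) is still the way to compute the nucleolus, and we have not re-examined it here.

Linearity of the program played no part in the argument. The same proof applies when $\mathcal A$ is a non-empty compact set, the objectives are continuous, and $X$ is a non-empty compact convex subset of $V_N$. It also applies on every subclass of these games that is closed under reduction.

Convexity of $X$ was used only in Lemma 1, and it cannot simply be dropped. Take $\mathcal A=[0,1]^2$, $c^ia=a_i$ and $X=\{(0,1),(1,0)\}$. By symmetry both payoffs belong to the nucleolus.
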